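# Separation–Utility Trade-off under Partial Overlap: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026) proved that, when the features are independent of the sensitive attribute given the label, a perfectly separated predictor gains no information from seeing the attribute. The theorem assumes that every label occurs in every group. We determine how far this assumption can be weakened. The exact conclusion holds if and only if some group contains every label. Up to a vanishing error, it survives until half of the label–group table is empty, and no further. For large random tables of density $\alpha$, the worst-case gain tends to zero when $\alpha\ge 1/2$ and is $(1-2\alpha)^{2+o(1)}$ just below $1/2$. The lower bound is an explicit construction with lists of three labels, and it applies to every table whose groups each cover less than half of the label mass. The upper bounds follow from a decomposition of Shannon entropy into concave layers. Accuracy has no such threshold: its worst-case gain has order $1-\alpha$ at every density.

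## 1 Introduction

A predictor $U$ of a target $Y$ satisfies **separation** with respect to a sensitive attribute $Z$ if $U\perp Z\mid Y$ [6]. Once this requirement is imposed, can the predictor still profit from seeing $Z$ in addition to the features $X$?

Xu [16] studies this question with utility $I(U;Y)$ and violation $I(U;Z\mid Y)$. The necessary-trade-off theorem of that paper (Theorem 2.8) states that if
$$X\perp Z\mid Y\qquad\text{and}\qquad P_Y\otimes P_Z\ll P_{YZ},$$
then no predictor with zero violation has more utility than the best predictor based on $X$ alone. For finite variables, the second hypothesis says that the label–group table has no empty cell. This is mild for a $2\times2$ table. It is much more demanding in the multi-class, multi-group problems that motivate [16].

**The gain from the sensitive attribute.** We keep the first hypothesis, drop the second, and study
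$$G(P_{YZ}):=\sup\bigl\{I(U;Y)-I(X;Y)\ :\ X\perp Z\mid Y,\ \ U\perp Z\mid Y\bigr\}.\tag{1}$$
The supremum is over features $X$ and predictors $U$ computed from $(X,Z)$. Xu's theorem gives $G=0$ for a full table.

Suppose instead that each group contains a fraction $\alpha$ of $k$ equally likely labels. The argument of [16], which freezes $Z$ at one value, then gives only $G\le(1-\alpha)\ln k+\ln2$. The chain rule gives $G\le I(Y;Z)$, and here $I(Y;Z)\ge\ln(1/\alpha)$. Neither bound tends to zero for any fixed $\alpha<1$.

**A threshold at one half.** We show that $G$ nevertheless tends to zero for well-spread tables of density at least $1/2$, and that no table with smaller coverage has this property. One special case can be stated without reference to fairness. If a channel $W'$ is a garbling of a channel $W$ on every set of $0.51k$ of their $k$ inputs, then $W'$ carries at most $e^{-\Omega(k)}$ more information than $W$, under every prior. With $0.49k$ in place of $0.51k$, the excess can be a positive constant.

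### 1.1 Related Works

**Fairness frontiers and comparison of experiments.** The closest result is Xu's theorem, and our Lemma 2.2 is a local form of the freezing argument in [16]. Wang et al. [15] describe fairness–accuracy frontiers through Blackwell's theorem [1]. Kolchinsky [7] studies a closely related information trade-off when the source index is independent of the target, so that overlap is automatic. It is classical that sufficiency in a dominated family can be checked on pairs of parameters [5], whereas Blackwell dominance cannot; see [14]. We know of no earlier result that identifies how large the parameter subsets must be for local dominance to control mutual information.

**Extrapolation from a subsample.** Our estimator has the alternating coefficients of the Good–Toulmin estimator [4], which extrapolates a sample to twice its size. Lossy population recovery likewise changes behavior at erasure probability $1/2$ [13]. In those problems the obstacle is variance. Here the distribution is known, and the obstacle is concavity. Below the threshold we use the smoothing of Efron and Thisted [3], in the random-truncation form of Orlitsky, Suresh and Wu [12]. Small-bias distributions are due to Naor and Naor [11]. The comparison of even and odd sets in Proposition 2.5 is familiar from approximate inclusion–exclusion [9].

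**Representations of entropy.** Montgomery-Smith and Schürmann [10] write entropy as an expected sum of reciprocal discovery times. Theorem 2.1(i) is the continuous-time form of their identity. What we add is that, once the times are sorted, every term is concave. The first term is the extropy of Lad, Sanfilippo and Agrò [8].

### 1.2 Contributions

- **Concave layers of entropy.** Entropy is a sum of $k-1$ concave expected order statistics (Theorem 2.1). As a consequence, it has a concave unbiased estimator from a random half of the coordinates.
- **A necessary trade-off without full overlap.** The gain is small whenever the group supports carry a small-bias distribution. The bound also covers positive violation (Theorem 2.3).
- **Limits on any further weakening.** The exact theorem fails unless one group contains all labels (Proposition 2.5). Its approximate form fails for every table with coverage below one half (Theorem 2.7). Its analogue for accuracy fails at every coverage below one (Proposition 2.8).
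- **The threshold and its exponent.** For random tables, the gain appears at density $1/2$ and grows quadratically, up to logarithms (Theorem 3.1).

## 2 Methods: The Trade-off under Partial Overlap

Section 2.1 decomposes entropy, Section 2.2 derives upper bounds on the gain, and Section 2.3 gives the lower bounds.

**Setting and notation.** The target takes values in $[k]$, $k\ge2$, with law $\pi$ of full support. The attribute takes values in $[m]$, and
$$S_z:=\{y:P(Y=y,Z=z)>0\}.$$
The features lie in a Polish space and always satisfy $X\perp Z\mid Y$. A predictor is $U=F(X,Z,N)$ with independent noise $N$. Logarithms are natural.

We do not bound the number of output values. In the notation of [16], this means regarding $[k]$ as a subset of $\mathcal Y=\mathbb R$, so that the best $X$-only utility is $u_X^\star=I(X;Y)$. The noise can be appended to $X$ without changing $I(X;Y)$. Hence $G$ is the same for deterministic predictors and for hidden or revealed randomization.

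In upper bounds we may assume that $U$ is finite-valued. Indeed, $I(U;Y)$ is a supremum over finite quantizations, and quantizing does not increase the violation. See [2] for the standard information inequalities used below.

For a nonnegative vector $f$ of any length, put
$$|f|:=\sum_yf_y,\qquad h(f):=\sum_yf_y\ln\frac{|f|}{f_y}.$$
Let $f_S$ be $f$ with its coordinates outside $S$ set to zero. "Homogeneous" means positively homogeneous of degree one. For an observation $V$ with posterior $p_V=P(Y=\cdot\mid V)$ and a continuous homogeneous $\Phi$, write
$$\Phi_S[V]:=\mathbb E\,\Phi\bigl((p_V)_S\bigr),\qquad \Phi[V]:=\Phi_{[k]}[V].$$
Thus $h[V]=H(Y\mid V)$. For finite-valued $V$, homogeneity gives $\Phi_S[V]=\sum_v\Phi\bigl(P(V=v,Y=\cdot)_S\bigr)$.

### 2.1 Entropy as a Sum of Concave Layers

Fix $f\in\mathbb R_+^k$. Let $E_1,\dots,E_k$ be independent standard exponentials, and put $\xi_y=f_y/E_y$. Order the labels so that $\xi_{\sigma_1}\ge\dots\ge\xi_{\sigma_k}$, and define
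$$h_j(f):=\mathbb E\,\xi_{\sigma_{j+1}},\qquad 1\le j\le k-1 .$$

**Theorem 2.1 (Concave layers).**

1. *$h=h_1+\dots+h_{k-1}$.*
2. *Each $h_j$ is continuous, homogeneous, coordinatewise non-decreasing and concave on $\mathbb R_+^k$.*
3. *The function $h_1(p)+\frac12\|p\|_2^2$ is concave on the probability simplex.*

We refer to these parts as (i)–(iii). The proof, in Appendix A.1, identifies the negative Hessian of $h_j$ with an average of orthogonal projections.

The layers behave simply when coordinates are deleted. Let $A_j=\{\sigma_1,\dots,\sigma_j\}$. If $\sigma_{j+1}\in S$, then exactly $|A_j\cap S|$ elements of $S$ precede it. Therefore, for any coefficients with $c_0=0$,
$$\sum_{i\ge1}c_i\,h_i(f_S)=\sum_{j=1}^{k-1}\mathbb E\Bigl[\xi_{\sigma_{j+1}}\,\mathbf 1\{\sigma_{j+1}\in S\}\,c_{|A_j\cap S|}\Bigr].\tag{2}$$
In particular, the concave function
$$\Psi:=4\sum_{j\text{ odd}}h_j\tag{3}$$
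satisfies $\mathbb E\,\Psi(f_{\mathsf S})=h(f)$ for a uniformly random subset $\mathsf S$ of $[k]$.

### 2.2 Quantifying Partial Overlap

We say that a continuous homogeneous $\Phi$ has *defect at most* $d\ge0$ if
$$\mathbb E\,\Phi(p)\le\mathbb E\,\Phi(\mathbb E[p\mid\mathcal F])+d$$
for every random probability vector $p$ and every $\sigma$-field $\mathcal F$. Concave functions have defect zero.

**Lemma 2.2 (Local freezing).** *Let $U_z=F(X,z,N)$ and $S\subseteq S_z$. If $\Phi$ has defect at most $d$, then $\Phi_S[X]\le\Phi_S[U_z]+d$. If $U\perp Z\mid Y$, then also $\Phi_S[U_z]=\Phi_S[U]$.*

The proof is in Appendix A.2. Each group thus gives a data-processing inequality on the labels it contains, and we need to average these inequalities into one for $h$.

A *random cover* is a random pair $(\mathsf z,\mathsf S)$ with $\mathsf S\subseteq S_{\mathsf z}$. Its *bias* and *load* are
$$\beta:=\max_{\emptyset\ne A\subseteq[k]}\bigl|\mathbb E(-1)^{|A\cap\mathsf S|}\bigr|,\qquad \Gamma:=\max_{z,\ y\in S_z}\frac{\mathbb P(\mathsf z=z)}{P(Z=z\mid Y=y)} .$$

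**Theorem 2.3 (Necessary trade-off under partial overlap).** *Fix a random cover. For any predictor $U$, put $\tau=\sqrt{\Gamma\,I(U;Z\mid Y)/2}$. Then*
$$I(U;Y)\le I(X;Y)+6\beta\,H(Y\mid X)+4\tau\ln\bigl(ek(1+1/\tau)\bigr),$$
*where the last term is zero at $\tau=0$. In particular, $G\le6\beta\ln k$.*

The proof is in Appendix A.3. If some group contains all labels, a uniformly random $\mathsf S$ has $\beta=0$, and we recover Xu's conclusion.

**Corollary 2.4 ($r$-wise overlap).** *Suppose that every set of $r\ge k/2$ labels lies in some $S_z$. Then*
$$G\le12\,\mathbb P\bigl(\mathrm{Bin}(k,\tfrac12)>r\bigr)\ln k\le12\,e^{-(2r-k)^2/(2k)}\ln k .$$

To see this, draw $\mathsf S$ uniformly and replace it by $\emptyset$ when $|\mathsf S|>r$. The resulting bias is at most twice the probability of replacement.

### 2.3 When Does the Trade-off Fail?

We first identify the tables for which the conclusion holds with no error term.

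**Proposition 2.5 (Exact criterion).** *$G=0$ if and only if $S_z=[k]$ for some $z$. Otherwise $G\ge2^{2-k}h_{k-1}(\pi)>0$. For uniform $\pi$, this lower bound is at least $2^{2-k}/(k(1+\ln k))$.*

The proof is in Appendix A.4. If $\pi$ is uniform and the supports are all the sets of size $k-1$, the last two results give $G=2^{-k+O(\log k)}$. So the exponential rate in Corollary 2.4 is exact at $r=k-1$.

**The three-label experiment.** A gain that does not vanish needs a different construction. Suppose that $\pi(S_z)\le\alpha\le1$ for every $z$, and fix nonzero $w^0,w^1\in\mathbb R_+^3$. Let $T$ range over the subsets of $\{1,2,3\}$ of size at least two. Give the triple weight $\mu_T=1$ and each pair weight $\mu_T=1-\alpha$.

Draw a list $L=(L_1,L_2,L_3)$ of independent labels from $\pi$. Independently, draw a set $T$, a bit $B$ and an index $J\in T$ with probability
$$\mu_T\,w^B_J/Q,\qquad Q:=(3-2\alpha)\bigl(|w^0|+|w^1|\bigr).$$
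Put $Y=L_J$, which has law $\pi$, and draw $Z$ from $P_{Z\mid Y}$. Define two observations:

- $X$ consists of $(L,T)$, together with $B$ when $|T|=3$;
- $V$ consists of $(L,T)$, together with $B$ when $|T|=2$.

**Lemma 2.6 (Simulation within each group).** *There is a predictor $U$, computed from $(X,Z)$, such that $U\perp Z\mid Y$ and $(U,Y)$ has the law of $(V,Y)$.*

The proof is in Appendix A.5. Informally, a predictor that knows the group can cross out impossible labels. This turns some triples with a known bit into pairs with a known bit.

Now let the bit affect only one entry, of very small weight. The bit is then almost as informative on a pair containing that entry as on the triple. Two pairs contain the entry, so the exchange gains information when $2(1-\alpha)>1$.

**Theorem 2.7 (Failure below one half).** *Let $P_{YZ}$ be any table with $\pi(S_z)\le\alpha\le1/2$ for all $z$. Then*
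$$G\ \ge\ \frac1{60}\Bigl(1-2\alpha+\frac\alpha k\Bigr)^2 .$$

The proof is in Appendix A.6. It makes no assumption on the number of groups or on how their supports are arranged. With different weights, the same experiment shows that accuracy has no threshold.

**Proposition 2.8 (No threshold for accuracy).** *Let $\alpha=\max_z\pi(S_z)$. The supremum of the amount by which a separated classifier can exceed the Bayes accuracy of $X$ lies between $\frac1{12}(1-\alpha)(1-\sum_y\pi_y^2)$ and $1-\alpha$.*

The proof is in Appendix A.7.

## 3 The Threshold for Random Tables

When supports have size $\alpha k$ with $\alpha<1$, Corollary 2.4 requires exponentially many groups. For random supports, polylogarithmically many suffice.

Fix $\alpha\in(0,1)$. Let $k\to\infty$ with $m\ge(\ln k)^4$ and $\ln m=o(k)$. Place each label in each $S_z$ independently with probability $\alpha$. With probability tending to one, no row or column of the table is empty.

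**Theorem 3.1 (Sharp threshold and critical exponent).** *There are absolute constants $C,\delta_0>0$ with the following property. Put $\delta=1-2\alpha$. With probability tending to one, every $P_{YZ}$ with these supports and uniform $\pi$ satisfies*
$$
\begin{aligned}
G&=o(1)&&\text{if }\alpha\ge\tfrac12,\\
G&\ge\delta^2/60-o(1)&&\text{if }\alpha<\tfrac12,\\
G&\le C\delta^2\ln^8(1/\delta)+o(1)&&\text{if }0<\delta\le\delta_0 .
\end{aligned}
$$
*The $o(1)$ terms do not depend on the cell masses. Both upper bounds hold for every $\pi$.*

The proof is in Appendix B.3 and uses the two lemmas below.

### 3.1 Almost Concave Estimators

Below density $1/2$, our estimators of $h$ give some layers negative coefficients, of size roughly $\delta$. The strong concavity of $h_1$ reduces their cost to roughly $\delta^2$.

**Lemma 3.2 (Quadratic defect).** *Let $\Phi=\sum_ic_ih_i$ with $c_1\ge1$ and $\sum_ii\max(-c_i,0)\le b$, where $0<b\le1$. Then $\Phi$ has defect at most $\frac32b^2\ln^2(e/b)$.*

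The proof is in Appendix B.1.

### 3.2 Uniform Concentration over Label Sets

**Lemma 3.3 (Concentration).** *Fix a sequence $(a_i)_{i\ge0}$ with $|a_i|\le K\rho^i$ for some $K\ge1$ and $0<\rho<1$. Put $\bar a_j=\mathbb E\,a_{\mathrm{Bin}(j,\alpha)}$. With probability tending to one, uniformly over $A\subseteq[k]$ and, in the second formula, over $y\notin A$,*
$$\frac1m\sum_za_{|A\cap S_z|}=\bar a_{|A|}+o\Bigl(\frac1{\ln k}\Bigr),\qquad \frac1m\sum_z\mathbf 1\{y\in S_z\}\,a_{|A\cap S_z|}=\alpha\,\bar a_{|A|}+o\Bigl(\frac1{\ln k}\Bigr).$$

The proof is in Appendix B.2.

## 4 Conclusion

For finite tables, the weakest overlap hypothesis under which Xu's necessary trade-off holds for all features is that one group contains every label. If a vanishing error is allowed, a random half of the cells suffices, and no arrangement with smaller coverage does. The fraction one half depends on the choice of mutual information as the utility. For accuracy, the corresponding statement needs a group that covers almost all of the label mass.

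**Open challenges.** *Critical behavior:* the bounds in Theorem 3.1 differ by a logarithmic factor, and we expect the order $\delta^2$ to be exact. *General tables:* small bias is sufficient for a small gain, but we do not know whether a condition of this kind is necessary. *Restricted outputs:* if both competing predictors must take at most $k$ values, the $X$-only benchmark can be smaller than $I(X;Y)$. Our results do not settle that comparison.

## References

[1] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] B. Efron and R. Thisted. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika* 63, 1976.

[4] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.

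[5] P. R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* 20, 1949.

[6] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[7] A. Kolchinsky. Partial information decomposition: redundancy as information bottleneck. arXiv:2405.07665, 2024.

[8] F. Lad, G. Sanfilippo and G. Agrò. Extropy: complementary dual of entropy. *Statist. Sci.* 30, 2015.

[9] N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica* 10, 1990.

[10] S. Montgomery-Smith and T. Schürmann. Unbiased estimators for entropy and class number. arXiv:1410.5002, 2014.

[11] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.* 22, 1993.

[12] A. Orlitsky, A. T. Suresh and Y. Wu. Estimating the number of unseen species: A bird in the hand is worth log n in the bush. arXiv:1511.07428.

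[13] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[14] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

[15] H. Wang, L. He, R. Gao and F. P. Calmon. Aleatoric and epistemic discrimination: fundamental limits of fairness interventions. *NeurIPS*, 2023.

[16] S. Xu. Separation-utility Pareto frontier: an information-theoretic characterization. arXiv:2602.04408, 2026.

## A Appendix to Section 2

### A.1 Proof of Theorem 2.1

*Step 1 (The sum of the layers).* If $f_y>0$, then $1/\xi_y$ is exponential with rate $f_y$. By Frullani's integral,
$$\mathbb E\bigl[\xi_y\mathbf 1\{y\ne\sigma_1\}\bigr]=\int_0^\infty f_ye^{-f_yt}\bigl(1-e^{-(|f|-f_y)t}\bigr)\frac{dt}t=f_y\ln\frac{|f|}{f_y}.$$
Summing over $y$ proves (i) and shows that every $h_j$ is finite. Homogeneity and monotonicity follow from the definition.

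*Step 2 (A generating polynomial).* For $q\in(0,1)$, let $\mathsf T$ contain each label independently with probability $1-q$, independently of the $E_y$. By (i) and (2), with $c_i=1$ for $i\ge1$,
$$\Theta_q(f):=\mathbb E\,h(f_{\mathsf T})=(1-q)\sum_{j=1}^{k-1}(1-q^j)\,h_j(f).\tag{4}$$
The polynomials $(1-q)(1-q^j)$ have distinct degrees, so they are linearly independent. Each $h_j$ is therefore a fixed linear combination of the functions $f\mapsto h(f_T)$. In particular, $h_j$ is continuous on $\mathbb R_+^k$ and smooth in its interior.

*Step 3 (The Hessian of $\Theta_q$).* Fix $f>0$ and $\varphi\in\mathbb R^k$. Double primes denote second derivatives at $f$ in the direction $(f_y\varphi_y)_y$. Give $\mathbb R^k$ the inner product $\langle\varphi,\psi\rangle_f=\sum_yf_y\varphi_y\psi_y$, and let $\bar\varphi_T$ be the $f$-weighted mean of $\varphi$ on $T$. Direct differentiation gives
$$-h(f_T)''=\sum_{y\in T}f_y\varphi_y(\varphi_y-\bar\varphi_T).$$
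Averaging over $\mathsf T$,
$$-\Theta_q''=(1-q)\sum_yf_y\varphi_y\Bigl(\varphi_y-\mathbb E[\bar\varphi_{\mathsf T}\mid y\in\mathsf T]\Bigr).\tag{5}$$

*Step 4 (A random chain of projections).* For $0\le j\le k$, let $P_j$ keep the coordinates in $A_j$ and replace all other coordinates by their weighted mean. Put $P_{-1}=0$ and $\Delta_j=P_j-P_{j-1}$. The $P_j$ are orthogonal projections onto increasing subspaces, and $P_{k-1}=P_k=I$. Hence the $\Delta_j$ are mutually orthogonal projections with sum $I$, and $\Delta_k=0$.

We use two standard facts about independent exponential variables. First, the earliest element of a fixed set $T$ in the order $\sigma$ has law proportional to $f_T$. Second, given $\sigma_1,\dots,\sigma_{i-1}$, the label $\sigma_i$ has law proportional to $f$ on the remaining labels.

Fix $y$, and let $n$ be its position in $\sigma$. Given $\sigma$ and $y\in\mathsf T$, the earliest element of $\mathsf T$ is $\sigma_i$ with probability $(1-q)q^{i-1}$ for $i<n$. It is $y$ with probability $q^{n-1}=(1-q)q^{n-1}+q^n$. The first fact gives
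$$\mathbb E[\bar\varphi_{\mathsf T}\mid y\in\mathsf T]=\mathbb E\Bigl[\sum_{i=1}^{n}(1-q)q^{i-1}\varphi_{\sigma_i}+q^n\varphi_y\Bigr].$$
The event $\{i\le n\}=\{y\notin A_{i-1}\}$ is determined by $\sigma_1,\dots,\sigma_{i-1}$. By the second fact, we may replace $\varphi_{\sigma_i}$ by $(P_{i-1}\varphi)_y$ inside the expectation. Also $\varphi_y=(P_n\varphi)_y$, and $(\Delta_j\varphi)_y=0$ for $j>n$. Summation by parts now yields
$$\mathbb E[\bar\varphi_{\mathsf T}\mid y\in\mathsf T]=\mathbb E\sum_{j=0}^{k}q^j(\Delta_j\varphi)_y .$$

*Step 5 (Comparing coefficients).* Substituting this into (5),
$$-\Theta_q''=(1-q)\sum_{j=1}^{k-1}(1-q^j)\,\mathbb E\|\Delta_j\varphi\|_f^2 .$$
By (4) and linear independence,
$$-h_j''=\mathbb E\|\Delta_j\varphi\|_f^2\ge0 .$$
So $h_j$ is concave in the interior, and by continuity on all of $\mathbb R_+^k$. This proves (ii).

For (iii), let $|f|=1$ and $\sum_yf_y\varphi_y=0$. Then $P_0\varphi=0$, so
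$$-h_1''=\mathbb E\|P_1\varphi\|_f^2\ge\mathbb E\bigl[f_{\sigma_1}\varphi_{\sigma_1}^2\bigr]=\sum_y(f_y\varphi_y)^2 .$$
The right side is the squared Euclidean length of the direction. ∎

### A.2 Proof of Lemma 2.2

We may assume $S\ne\emptyset$. By homogeneity, $\Phi_S[V]$ equals $\pi(S)$ times the value of $\Phi[V]$ under the law conditioned on $Y\in S$. Under that law, $Y\to X\to U_z$ is a Markov chain. The posterior given $U_z$ is therefore a conditional expectation of the posterior given $X$, which proves the first claim.

Since $(X,N)\perp Z\mid Y$,
$$P(U_z=u\mid Y=y)=P(U=u\mid Y=y,Z=z)\qquad(y\in S_z).\tag{6}$$
Under separation, the right side equals $P(U=u\mid Y=y)$. This proves the second claim. ∎

### A.3 Proof of Theorem 2.3

*Step 1 (Averaging over the cover).* Write $\chi_A=(-1)^{|A\cap\mathsf S|}$. For nonempty $A$ and $y\notin A$,
$$4\cdot\mathbf 1\{y\in\mathsf S\}\,\mathbf 1\{|A\cap\mathsf S|\text{ odd}\}=1-\chi_{\{y\}}-\chi_A+\chi_{A\cup\{y\}} .$$
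The expectation of this quantity is within $3\beta$ of one. By (2) and (3),
$$(1-3\beta)\,h(f)\le\mathbb E\,\Psi(f_{\mathsf S})\le(1+3\beta)\,h(f).\tag{7}$$

*Step 2 (Continuity).* Let $f,g\ge0$ and $d=(f-g)_+$. Both $\Psi$ and $4h-\Psi$ are coordinatewise non-decreasing. The grouping rule for entropy gives $h(g+d)\le h(g)+h(d)+h(|g|,|d|)$. Hence
$$\Psi(f)-\Psi(g)\le4\bigl(h(g+d)-h(g)\bigr)\le4\bigl(|d|\ln k+h(|g|,|d|)\bigr).$$
For $S\subseteq S_z$, apply this with $f=P(U_z=u,Y=\cdot)_S$ and $g=P(U=u,Y=\cdot)_S$, and sum over $u$. By (6), the values $|d|$ sum to at most
$$\tau_z:=\sum_{y\in S_z}\pi_y\,\mathrm{TV}(P_{U\mid y,z},P_{U\mid y}).$$
The function $h$ is monotone, and it is superadditive because it is concave and homogeneous. Together with Lemma 2.2, this gives
$$\Psi_S[X]\le\Psi_S[U_z]\le\Psi_S[U]+4\bigl(\tau_z\ln k+h(1,\tau_z)\bigr).\tag{8}$$

*Step 3 (Combining the bounds).* By the Cauchy–Schwarz and Pinsker inequalities,
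$$(\mathbb E\,\tau_{\mathsf z})^2\le\Gamma\sum_{z}\sum_{y\in S_z}P(y,z)\,\mathrm{TV}(P_{U\mid y,z},P_{U\mid y})^2\le\tau^2 .$$
The function $x\mapsto x\ln k+h(1,x)$ is increasing, concave and at most $x\ln(ek(1+1/x))$. Averaging (8) and using (7), we obtain
$$H(Y\mid X)-H(Y\mid U)\le3\beta\bigl(H(Y\mid X)+H(Y\mid U)\bigr)+4\tau\ln\bigl(ek(1+1/\tau)\bigr).$$
If $H(Y\mid U)\le H(Y\mid X)$, this implies the claim. Otherwise the claim is immediate. ∎

### A.4 Proof of Proposition 2.5

If some $S_z=[k]$, then $G=0$ by Theorem 2.3. Otherwise choose $y_z\notin S_z$ for each $z$. Given $Y$, let $X$ be uniform among the $2^{k-2}$ subsets of even size that contain $Y$, and put
$$U=X\,\triangle\,\{y_Z\}.$$
On every occupied cell $(y,z)$ we have $y_z\ne y$. Given that cell, $U$ is therefore uniform among the subsets of odd size that contain $y$. So $U\perp Z\mid Y$, and
$$I(U;Y)-I(X;Y)=2^{2-k}\sum_{T\subseteq[k]}(-1)^{|T|}h(\pi_T)=2^{2-k}h_{k-1}(\pi).$$
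The last equality compares the coefficients of $q^k$ in (4).

Finally, $h_{k-1}(\pi)=\mathbb E\min_y(\pi_y/E_y)>0$. For uniform $\pi$, Jensen's inequality and $\mathbb E\max_yE_y\le1+\ln k$ give the stated bound. ∎

### A.5 Proof of Lemma 2.6

We use Blackwell's theorem [1] in the following form. Let $X$ and $V$ be finite-valued. Suppose that $\phi[V]\ge\phi[X]$ for every continuous, concave, homogeneous $\phi$ that depends only on the coordinates in $S$. Then there is a stochastic matrix $K$ with $P_{V\mid y}=P_{X\mid y}K$ for all $y\in S$.

Let $\ell_T(w)=\sum_{i\in T}w_i\mathbf e_{L_i}$, where the $\mathbf e_y$ are the standard basis vectors of $\mathbb R^k$. For homogeneous $\phi$, define the random variable
$$D_T:=\phi\bigl(\ell_T(w^0+w^1)\bigr)-\phi\bigl(\ell_T(w^0)\bigr)-\phi\bigl(\ell_T(w^1)\bigr).$$
The vector of joint probabilities of $Y$ with a given value of $(L,T,B)$ is $\pi_{L_1}\pi_{L_2}\pi_{L_3}\,\mu_T\,\ell_T(w^B)/Q$. Hiding $B$ adds the two corresponding vectors. Therefore
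$$Q\bigl(\phi[V]-\phi[X]\bigr)=\mathbb ED_{123}-(1-\alpha)\sum_{|T|=2}\mathbb ED_T .\tag{9}$$

Now let $\phi$ be concave and depend only on the coordinates in $S_z$. Then $\phi$ is superadditive, so every $D_T\ge0$. For a pair $T$, homogeneity gives $D_T=0$ unless both of its labels lie in $S_z$.

Let $\Omega_T$ be the event that both labels of the pair $T$ lie in $S_z$ and the third label does not. The three events $\Omega_T$ are disjoint, and $D_{123}=D_T$ on $\Omega_T$. Since the third label is independent of the other two,
$$\mathbb ED_{123}\ge\sum_{|T|=2}\mathbb E[D_T\mathbf 1_{\Omega_T}]=\bigl(1-\pi(S_z)\bigr)\sum_{|T|=2}\mathbb ED_T .$$
As $\pi(S_z)\le\alpha$, the quantity (9) is nonnegative.

Blackwell's theorem now supplies a matrix $K_z$ for each $z$. Draw $U$ from $K_Z(X,\cdot)$. Then $P_{U\mid y,z}=P_{V\mid y}$ on every occupied cell, which proves both claims. ∎

### A.6 Proof of Theorem 2.7

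Put $\delta=1-2\alpha+\alpha/k\in(0,1]$ and $s=\delta/3$. Take
$$w^0=(1,1,0),\qquad w^1=(1,1,2s).$$
Then $Q\le14$. By Lemma 2.6, $G\ge h[X]-h[V]$, and we evaluate this difference by (9).

*Step 1 (Repeated labels).* Let $\kappa_n=\sum_y\pi_y^n$. For a pair $T$ we have $\mathbb E\,h(\ell_T(w))=(1-\kappa_2)h(w_T)$.

The three labels are distinct with probability $1-3\kappa_2+2\kappa_3$. With probability $\kappa_2-\kappa_3$, the only coincidence is within a given pair $T$, and the entropy is then $h(w)-h(w_T)$. If all three coincide, the entropy is zero. Thus
$$\mathbb E\,h(\ell_{123}(w))=(1-\kappa_3)h(w)-(\kappa_2-\kappa_3)\sum_{|T|=2}h(w_T).$$
Write $\gamma_T=h(w^0_T+w^1_T)-h(w^0_T)-h(w^1_T)$. Then (9) gives
$$Q\bigl(h[X]-h[V]\bigr)=c\sum_{|T|=2}\gamma_T-(1-\kappa_3)\gamma_{123},\qquad c:=1-\alpha+\alpha\kappa_2-\kappa_3 .$$
Every label lies in some $S_z$, so $\pi_y\le\alpha$ and $\kappa_3\le\alpha\kappa_2$. Also $\kappa_2\ge1/k$. Hence $0\le c\le1$ and
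$$2c-(1-\kappa_3)=1-2\alpha+2\alpha\kappa_2-\kappa_3\ge\delta .$$

*Step 2 (The information in the bit).* Define
$$g(s):=2h(1,s)-h(1,2s)=2s\ln2-\bigl[(1+2s)\ln(1+2s)-2(1+s)\ln(1+s)\bigr].$$
The bracket is a second difference of $x\ln x$ on $[1,1+2s]$, so it lies in $[0,s^2]$. By the grouping rule,
$$\gamma_{12}=0,\qquad\gamma_{13}=\gamma_{23}=g(s)\ge2s\ln2-s^2,\qquad\gamma_{123}=2g(s/2)\le2s\ln2 .$$
It follows that
$$G\ge\frac{2\delta s\ln2-2s^2}{14}=\frac{\delta^2}{14}\Bigl(\frac{2\ln2}3-\frac29\Bigr)\ge\frac{\delta^2}{60}.\qquad∎$$

### A.7 Proof of Proposition 2.8

For a separated classifier $U$, equation (6) gives $P(U=Y)\le P(U_z=Y)+1-\pi(S_z)$ for every $z$. Since $U_z$ does not use $Z$, this proves the upper bound.

For the lower bound, take $w^0=(1,1,0)$ and $w^1=(1,0,1)$, so that $Q\le12$. Let $\phi(f)=-\max_yf_y$. Then $-\phi[V]$ is the Bayes accuracy of $V$.

If $1\in T$, the label $L_1$ maximizes both $\ell_T(w^0)$ and $\ell_T(w^1)$, so $D_T=0$. The remaining term is $D_{23}=\mathbf 1\{L_2\ne L_3\}$. By (9), the Bayes accuracy of $V$ exceeds that of $X$ by $(1-\alpha)(1-\sum_y\pi_y^2)/Q$. Applying the Bayes rule of $V$ to the predictor of Lemma 2.6 gives a separated classifier with this accuracy. ∎

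## B Appendix to Section 3

### B.1 Proof of Lemma 3.2

*Step 1 (A modulus of continuity independent of $k$).* For a probability vector $p$, let $R_t=\{y:E_y\le tp_y\}$. The tail formula for expectations gives
$$h_j(p)=\int_0^\infty\mathbb P(|R_t|>j)\,\frac{dt}{t^2}.\tag{10}$$
Since $\mathbb P(|R_t|>1)\le\min(1,t^2)$, we have $h_j(p)\le2$.

The partial derivative of $\mathbb P(|R_t|>j)$ in $p_y$ is $t\,\mathbb P(|R_t|=j,\ y\notin R_t)$. Let $p'$ be another probability vector, and put $g=p'-p$ and $\eta=\|g\|_\infty\le1$. Because $\sum_yg_y=0$, the derivative in direction $g$, at any point of the segment from $p$ to $p'$, equals
$$-t\,\mathbb E\Bigl[\mathbf 1\{|R_t|=j\}\sum_{y\in R_t}g_y\Bigr].$$
Its absolute value is at most $tj\eta\,\mathbb P(|R_t|=j)\le tj\eta\min(1,t)$. By (10),
$$|h_j(p')-h_j(p)|\le j\int_0^\infty\min(1,\eta t,\eta t^2)\,\frac{dt}{t^2}=j\eta\Bigl(2+\ln\frac1\eta\Bigr)\le j\Bigl(b+\eta\ln\frac eb\Bigr).\tag{11}$$
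The last step uses $1+\ln x\le x$ with $x=b/\eta$.

*Step 2 (Absorbing the negative coefficients).* Let $p$ be random and $p'=\mathbb E[p\mid\mathcal F]$. By Theorem 2.1(iii),
$$\mathbb E[h_1(p')-h_1(p)]\ge\tfrac12\mathbb E\|p-p'\|_2^2\ge\tfrac12\mathbb E\eta^2 .$$
The other layers with $c_i\ge0$ contribute nonnegative amounts, by concavity. For the layers with $c_i<0$ we use (11). Altogether,
$$\mathbb E[\Phi(p')-\Phi(p)]\ge\mathbb E\Bigl[\tfrac12\eta^2-b\eta\ln\frac eb\Bigr]-b^2\ge-\tfrac32b^2\ln^2\frac eb .\qquad∎$$

### B.2 Proof of Lemma 3.3

Let $n=\lceil\sqrt{\ln k}\,\rceil$. For $|A|\le n$, consider the two averages in the statement and also $\frac1m\sum_z\rho^{|A\cap S_z|}$. There are $\exp(O((\ln k)^{3/2}))$ such averages. Each has $m$ independent terms bounded by $K$.

By Hoeffding's inequality, each average deviates from its mean by more than $(\ln k)^{-9/8}$ with probability at most $2\exp(-(\ln k)^{7/4}/(2K^2))$. A union bound proves the claim for $|A|\le n$.

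If $|A|>n$, choose $A'\subset A$ of size $n$. On the same event, both averages in the statement are bounded in absolute value by
$$\frac Km\sum_z\rho^{|A'\cap S_z|}\le K(1-\alpha+\alpha\rho)^n+K(\ln k)^{-9/8}=o(1/\ln k).$$
Also $|\bar a_{|A|}|\le K(1-\alpha+\alpha\rho)^n=o(1/\ln k)$. ∎

### B.3 Proof of Theorem 3.1

*Step 1 (Lower bound).* Since $\ln m=o(k)$, Hoeffding's inequality and a union bound give $\max_z|S_z|/k\le\alpha+o(1)$ with probability tending to one. For $\alpha<1/2$, Theorem 2.7 then gives the claim.

*Step 2 (The case $\alpha>1/2$).* Choose $\mathsf z$ uniformly. Form $\mathsf S$ by keeping each element of $S_{\mathsf z}$ independently with probability $1/(2\alpha)$. Then
$$\mathbb E(-1)^{|A\cap\mathsf S|}=\frac1m\sum_za_{|A\cap S_z|},\qquad a_i=(1-1/\alpha)^i .$$
Here $|1-1/\alpha|<1$, and $\bar a_j=0$ for all $j\ge1$. Lemma 3.3 gives $\beta=o(1/\ln k)$, and Theorem 2.3 gives $G=o(1)$.

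*Step 3 (A smoothed estimator for $\alpha<1/2$).* Let $0<\delta\le1/5$ and $M=\lceil6\ln(1/\delta)\rceil$, so that $0.7^M\le\delta^2$. Following [3, 12], let $\Lambda\sim\mathrm{Bin}(M,1/2)$ and put
$$a_i=\Bigl(-\frac{1-\alpha}{\alpha}\Bigr)^i\,\mathbb P(\Lambda\ge i),\qquad \Phi=\sum_{i=1}^{k-1}(1-a_i)\,h_i .$$
We have $a_0=1$, $a_1\le0$, and $a_i=0$ for $i>M$. For $i\le M$,
$$1-a_i\ge1-\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^M\ge-O(\delta M).$$
So Lemma 3.2 applies with $b=O(\delta M^3)$, provided that $\delta\le\delta_0$ for a small absolute constant $\delta_0$. It shows that $\Phi$ has defect at most
$$d=O\bigl(\delta^2\ln^8(1/\delta)\bigr).$$

*Step 4 (Bias of the estimator).* For $j\ge1$, the identity $\sum_{i\le l}(-1)^i\binom ji=(-1)^l\binom{j-1}l$ and Cauchy's coefficient formula give
$$\bar a_j=(1-\alpha)^j\,\mathbb E\Bigl[(-1)^\Lambda\binom{j-1}\Lambda\Bigr]=\frac{(1-\alpha)^j}{2\pi\mathrm i}\oint_{|x-1|=3/2}(1-x)^{j-1}\Bigl(\frac{1+1/x}2\Bigr)^M\frac{dx}x .$$
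On the contour, $|x|\ge1/2$. The map $x\mapsto(1+1/x)/2$ sends the contour to the circle with diameter $[-0.5,\,0.7]$. Since $1-\alpha\le0.6$,
$$|\bar a_j|\le3(1-\alpha)^j(3/2)^{j-1}\,0.7^M\le2\cdot0.9^j\,\delta^2,\qquad\text{so}\qquad\sum_{j\ge1}|\bar a_j|\le18\delta^2 .$$

*Step 5 (Upper bound near the threshold).* The sequence $(a_i)$ is finitely supported and does not depend on $k$, so Lemma 3.3 applies. Using its second formula for $A$ and for $\emptyset$, we get, uniformly over $A$ and $y\notin A$,
$$\frac1{\alpha m}\sum_z\mathbf 1\{y\in S_z\}\bigl(1-a_{|A\cap S_z|}\bigr)=1-\bar a_{|A|}+o(1/\ln k).$$
Insert this into (2), and use $h_j(p)\le2$ and $\sum_jh_j(p)\le\ln k$. For every probability vector $p$,
$$\Bigl|\frac1{\alpha m}\sum_z\Phi(p_{S_z})-h(p)\Bigr|\le36\delta^2+o(1).$$
For a separated $U$, Lemma 2.2 gives $\Phi_{S_z}[X]\le\Phi_{S_z}[U]+d$ for each $z$. Averaging over $z$ yields
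$$H(Y\mid X)-H(Y\mid U)\le72\delta^2+d/\alpha+o(1)\le C\delta^2\ln^8(1/\delta)+o(1).$$

*Step 6 (The case $\alpha=1/2$).* Fix $\delta\in(0,\delta_0]$, and delete each element of each $S_z$ independently with probability $\delta$. The resulting sets $S_z'\subseteq S_z$ form a random table of density $(1-\delta)/2$. Lemma 2.2 holds for all subsets of $S_z$, so Steps 3–5 apply to the sets $S_z'$. They give $G\le C\delta^2\ln^8(1/\delta)+o(1)$ with probability tending to one. Since $\delta$ can be arbitrarily small, $G=o(1)$.

Steps 2–6 use only the supports. The upper bounds therefore hold simultaneously for all cell masses and all $\pi$. ∎
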